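# A Sharp Conditioning Threshold for Gradient Descent Exit Times Around Uniformly Nondegenerate Saddle Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dixit, Gürbüzbalaban and Bajwa bound the time that gradient descent needs to leave a ball of radius $\epsilon<2\beta/M$ around a saddle point. Here $\beta$ is a lower bound on the curvature magnitudes at the saddle and $M$ is the Hessian Lipschitz constant. This paper determines when an exit-time bound can dispense with this restriction and with $M$. We consider analytic functions on $\mathbb R^n$ whose Hessian has, at every point, $p$ eigenvalues in $(-L,-\beta)$ and $n-p$ eigenvalues in $(\beta,L)$. For an initial point drawn uniformly from the ball, the worst-case exit rate per unit time converges, as the step size vanishes, to
$$\max\Big\{0,\ p\beta-\tfrac12(n-p)(L-\beta)\Big\}.$$
Some constant step size $\alpha\le 1/L$ has mean exit time bounded independently of $M$ and $\epsilon$ if and only if $L/\beta<(n+p)/(n-p)$. At or above this threshold, the worst-case mean exit time grows like $\log(M\epsilon/\beta)$ for each $\alpha<1/L$. At $\alpha=1/L$ it grows at least this fast for every $L>\beta$. For fixed $p$, $\alpha$ and $L>\beta$, the delay can affect all but an exponentially small (in $n$) fraction of the boundary of the ball.

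*Keywords:* Exit time; Gradient descent; Lower bounds; Saddle points; Eigenvector rotation.

## 1. Introduction

Very close to a nondegenerate saddle point, gradient descent behaves as it does on a quadratic. The unstable component of the iterate grows geometrically until the trajectory leaves. Dixit, Gürbüzbalaban and Bajwa [1] made this picture quantitative for locally analytic Morse functions. For the step size $1/L$, they bound the exit time of first-order approximations of trajectories that start on the boundary of an $\epsilon$-ball with a large enough unstable projection. Their bound displays the roles of the dimension and the conditioning.

Two kinds of information enter that analysis. The constants $\beta$ and $L$ confine the eigenvalues of the Hessian at the saddle. The constant $M$ limits how far the eigenvalues and eigenvectors move inside the ball, and the radius must satisfy, among other conditions, $\epsilon<2\beta/M$. The authors explain why their derivation needs $M$. We ask whether every exit-time bound needs it.

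If the eigenvalues are known only at the saddle, it clearly does, since $-\beta y^2/2+My^3/6$ has a local minimum at $y=2\beta/M$. In that example an eigenvalue changes sign. Suppose instead that the Hessian is as well conditioned everywhere as it is at the saddle. The saddle is then the only critical point, and there is uniformly negative curvature at every point. *Can the exit time now be bounded in terms of dimension and conditioning alone, as it can for quadratics?*

We show that the answer is governed by a sharp threshold. With $p$ unstable directions in $\mathbb R^n$, a bound of this kind on the mean exit time exists for some step size exactly when $L/\beta<(n+p)/(n-p)$. For one unstable direction the threshold is $3$ in the plane and $1+2/(n-1)$ in dimension $n$. Beyond it, rotating eigenvectors can hide the negative curvature from a fixed fraction of trajectories for arbitrarily long.

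### 1.1 Relation to prior work

The closest works are [1] and its sequel [2]. The sequel gives sufficient boundary conditions for fast exit. It also treats a larger shell around the saddle by applying a Polyak–Łojasiewicz inequality to the incoming part of the trajectory, an idea that we use as well. Jin et al. [3] show that the slowly escaping points of a small ball form a thin set, and we borrow their coupling argument in Appendix C. Almost sure avoidance of strict saddles for $\alpha<1/L$ is due to Lee et al. [4]. It gives no bound that is uniform over a function class.

Su, Zhang and Zhao [5] study first-order methods on uniformly nondegenerate functions. Their examples show that the curvature subspaces can rotate indefinitely and that the spectral bounds do not control $M$. We claim no novelty for this class or for its elementary properties (Proposition 1). To our knowledge, the worst-case exit rate of gradient descent on it has not been determined before.

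Several examples of slow or failed escape are known. Du et al. [6] obtain exponential delays from a cascade of saddles, and they also funnel trajectories into a single saddle along a long convex slope. Schaeffer and McCalla [7] collapse an open set onto a stable manifold at $\alpha=1/L$. Davis and Drusvyatskiy [8] give a $\mathcal C^1$ function with an attracting cone. None of these examples keeps the Hessian uniformly nondegenerate and indefinite.

Our constructions adapt ideas from other fields. Rapid oscillation or rotation stabilizes a linear system under a condition on the trace [9, 10]. Changing a derivative along an orbit so as to produce a scalar product of Jacobians is familiar in smooth dynamics [11, 12]. Lemma 1 is an elementary case of Gromov's local flexibility lemma, proved in [13]. Appendix E uses successive small corrugations in the manner of Nash [14], followed by classical averaging. The task here is to produce these effects with the Hessians of a single function, at no loss in the spectral bounds.

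### 1.2 Our contributions

First, we find the worst-case exit rate in the small-step limit, for an initial point uniform in the ball (Theorem 1). It is the positive part of
$$\gamma:=p\beta-\tfrac12(n-p)(L-\beta)=\tfrac12\big[(n+p)\beta-(n-p)L\big].\tag{1}$$
The corresponding rate for quadratics is $p\beta$. Each stable direction therefore costs exactly $(L-\beta)/2$, until the rate reaches zero.

Second, we determine when the mean exit time must depend on $M$ (Theorem 2 and Table 1). In particular, at the step size $1/L$ used in [1], no condition number larger than one removes this dependence.

Third, we show that in high dimension the delayed set can be nearly the whole boundary of the ball, however close the fixed ratio $L/\beta$ is to one (Theorem 3).

Finally, we show that the threshold does not come from tuning the function to the step size. Strictly above it, one function delays a whole cone of initial points for all sufficiently small step sizes, in every dimension $n\ge2$ (Theorem 4).

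| Conditioning | Step size | Worst-case mean exit time |
|---|---|---|
| $L/\beta<\frac{n+p}{n-p}$ | $\alpha<\gamma/(2nL^2)$ | $\Theta(1)$ |
| $L/\beta\ge\frac{n+p}{n-p}$ | any $\alpha<1/L$ | $\Theta(\log(M\epsilon/\beta))$ |
| any $L/\beta>1$ | $\alpha=1/L$ | $\Omega(\log(M\epsilon/\beta))$ |

*Table 1. Growth as $M\epsilon/\beta\to\infty$ under Assumptions A1–A3, with $n,p,\beta,L,\alpha$ fixed and the initial point uniform in the ball.*

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $e_1$ for the first coordinate vector, and $t_+=\max\{t,0\}$. The closed ball of radius $r$ about the origin is $\mathcal B_r$. The mean of a $2\pi$-periodic function of $\phi$ is $\langle\cdot\rangle$. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2. Problem formulation

Fix integers $1\le p<n$ and numbers $0<\beta<L$, and place the saddle at the origin. Gradient descent and its exit time are
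$$x_{k+1}=x_k-\alpha\nabla f(x_k),\qquad K_{exit}=\inf\{k\ge1:\|x_k\|>\epsilon\},$$
where $0<\alpha\le1/L$ throughout.

### 2.1 Assumptions

Let $\mathcal U$ be the set of symmetric $n\times n$ matrices with $p$ eigenvalues in $(-L,-\beta)$ and $n-p$ eigenvalues in $(\beta,L)$. This set is open. It is path connected because $SO(n)$ is.

- **A1.** *The function $f$ is real analytic on $\mathbb R^n$, and $\nabla f(0)=0$.*
- **A2.** *For every $x\in\mathbb R^n$, $\nabla^2f(x)\in\mathcal U$.*
- **A3.** *The Hessian of $f$ is $M$-Lipschitz.*

Let $\mathcal F_M$ be the class of these functions, and let $\mathcal F=\bigcup_M\mathcal F_M$. Every member of $\mathcal F_M$ satisfies all four assumptions of [1] with the same $\beta$, $L$ and $M$. Our upper bounds do not use analyticity.

Unless stated otherwise, probabilities and expectations refer to $x_0$ uniform in $\mathcal B_\epsilon$. Define
$$P_\alpha(K)=\sup_{f\in\mathcal F}\mathbb P(K_{exit}>K),\qquad E_\alpha(M,\epsilon)=\sup_{f\in\mathcal F_M}\mathbb E\,K_{exit}.$$
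The rescaling $f\mapsto\epsilon^2f(\cdot/\epsilon)$ preserves A1 and A2 and divides $M$ by $\epsilon$. Hence $P_\alpha$ does not depend on $\epsilon$, and $E_\alpha$ depends on $(M,\epsilon)$ only through $M\epsilon$. The *worst-case exit rates* per unit of time $\alpha K$ are
$$r^-(\alpha)=\liminf_{K\to\infty}\frac{-\log P_\alpha(K)}{\alpha K},\qquad r^+(\alpha)=\limsup_{K\to\infty}\frac{-\log P_\alpha(K)}{\alpha K}.$$

**Proposition 1.** *Every $f\in\mathcal F$ satisfies*
$$\|\nabla f(x)\|\ge\beta\|x\|,\qquad\|\nabla f(x)\|^2\ge2\beta\,|f(x)-f(0)|.$$

*Proof.* By Hadamard's theorem [15], a $\mathcal C^1$ map of $\mathbb R^n$ whose Jacobian has a uniformly bounded inverse is a diffeomorphism of $\mathbb R^n$. Let $v=\nabla f(x)$ and $y(t)=(\nabla f)^{-1}(tv)$ for $0\le t\le1$. This path joins $0$ to $x$ with speed at most $\|v\|/\beta$, which proves the first inequality. The second follows from $|f(x)-f(0)|=|\int_0^1t\,v^Ty'(t)\,dt|\le\|v\|^2/(2\beta)$. ∎

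## 3. Exit times from uniformly nondegenerate saddle neighborhoods

### 3.1 Intuition behind the threshold

Consider the gradient flow. By Proposition 1, $|f-f(0)|$ decays at rate at least $2\beta$ above the level of the saddle and grows at rate at least $2\beta$ below it. A trajectory that stays in the ball for time $T$ must therefore be within about $\epsilon e^{-\beta T/2}$ of the saddle at time $T/2$.

That target has relative volume about $e^{-n\beta T/2}$. The flow contracts volume at the rate $\operatorname{tr}\nabla^2f\le(n-p)L-p\beta$. The fraction of initial points that can reach the target is thus at most about
$$e^{-n\beta T/2}\,e^{[(n-p)L-p\beta]T/2}=e^{-\gamma T}.$$

This estimate looks wasteful. Equality requires a trajectory that moves as slowly as the eigenvalue $\beta$ dictates, while all the positive eigenvalues along it are close to $L$. It also requires the contraction of volume to be shared evenly among the directions. No quadratic can do this, but a function with rotating eigenvectors can.

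### 3.2 Warm-up: Failure of the boundary condition at large radii

We start with two tools, both proved in Appendix A. The first changes the Hessian at a point without changing the gradient there.

**Lemma 1.** *For $A,B\in\mathcal U$ there are $\theta\in(0,1)$ and a smooth function $g$, supported in the interior of $\mathcal B_1$, such that $A+\nabla^2g\in\mathcal U$ everywhere and $g(x)=\frac12x^T(B-A)x$ on $\mathcal B_\theta$.*

**Lemma 2.** *Let $F$ be smooth with $\nabla F(0)=0$. Suppose that $\nabla^2F$ is $M$-Lipschitz and takes values in a compact subset of $\mathcal U$. For every $\xi>0$ there is $f\in\mathcal F_M$ whose gradient and Hessian are everywhere within $\xi$ of those of $F$. From a common initial point, the $k$th iterates for $f$ and $F$ differ by at most $2^k\alpha\xi$.*

These tools already rule out a guarantee that is uniform in $M$ and rests on the initial unstable projection alone.

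**Proposition 2.** *For every $\alpha$, $\epsilon$ and $K$ there are $f\in\mathcal F$ and a point $x_0$ in the unstable subspace of $\nabla^2f(0)$ such that $\|x_0\|=\epsilon$ and $K_{exit}>K$.*

*Proof.* Take $\epsilon=1$ and $a\in(\beta,L)$. Choose $A,B\in\mathcal U$ with $Ae_1=ae_1$ and $Be_1=-ae_1$. With $g$ from Lemma 1 and $0<b<(1-\alpha a)^K$, put $F(x)=\frac12x^TAx+b^2g(x/b)$. Then $\nabla^2F(0)=B$, and the trajectory from $e_1$ is $(1-\alpha a)^ke_1$ for $k\le K$. Apply Lemma 2 with $\xi$ small. The unstable subspace of $\nabla^2f(0)$ contains a unit vector close to $e_1$, and we take it as $x_0$. ∎

A bound that is free of $M$ must therefore allow exceptional initial points. The question is how many there can be.

### 3.3 An informal statement of the main result

*Under A1–A3 and for small step sizes, the worst-case fraction of the ball that has not exited after $K$ steps is roughly $e^{-\gamma_+\alpha K}$. When $\gamma\le0$, a fixed fraction can be held for order $\log(M\epsilon/\beta)$ steps, and for $\alpha<1/L$ this order is the largest possible.*

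### 3.4 Analysis of the worst-case exit rate

The first lemma is the discrete form of the localization in Section 3.1.

**Lemma 3.** *Let $f\in\mathcal F$, $\mu=\alpha\beta(2-\alpha L)$ and $w=\lceil1/(\alpha L)\rceil$. If $x_0,\dots,x_K\in\mathcal B_\epsilon$ and $0\le j\le k\le K-w-j$, then*
$$\|x_k\|\le\frac{2L}{\beta}(1+\mu)^{-j/2}\epsilon.$$

The second supplies the matching example. We take a slow trajectory of a quadratic and use Lemma 1 to replace the Hessian at each of its iterates. The new Hessians contract volume almost maximally, and their unstable directions cycle through the coordinate axes.

**Lemma 4.** *Let $\beta<a<\ell<L$, and put*
$$\rho=1-\alpha a,\qquad\omega=\max\Big\{1,\ \frac{(1-\alpha\ell)^{n-p}(1+\alpha a)^p}{\rho^n}\Big\}.$$
*There are $R\in(0,1)$ and $C_*>0$ with the following property. For every integer $J\ge1$ and every $\epsilon>0$, there is $f\in\mathcal F_M$, with $M=C_*\rho^{-J}/\epsilon$, such that*
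$$\|x_0-\epsilon e_1\|\le R\,\omega^{-J/n}\epsilon\quad\Longrightarrow\quad K_{exit}\ge2J.$$

Appendix B contains both proofs. Together the lemmas identify the rate.

**Theorem 1.** *Let $\alpha\le1/(2L)$, and let $\gamma$ be as in (1). For every integer $j\ge0$,*
$$P_\alpha(2j+w)\le\Big(\frac{2L}{\beta}\Big)^n\exp\big(-2j\alpha(\gamma-2n\alpha L^2)\big).\tag{2}$$
*Moreover,*
$$(\gamma-2n\alpha L^2)_+\le r^-(\alpha)\le r^+(\alpha)\le\frac{\gamma_+}{1-\alpha\beta}.\tag{3}$$
*In particular, both rates converge to $\gamma_+$ as $\alpha\to0$.*

The next theorem describes the dependence on $M$.

**Theorem 2.** *The following statements hold with constants that depend only on $n,p,\beta,L,\alpha$.*

*(a) If $L/\beta<(n+p)/(n-p)$ and $\alpha<\gamma/(2nL^2)$, then $E_\alpha(M,\epsilon)\le C$ for all $M$ and $\epsilon$.*

*(b) Suppose that*
$$(1-\alpha L)^{n-p}(1+\alpha\beta)^p<(1-\alpha\beta)^n.\tag{4}$$
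*This holds for every $\alpha\le1/L$ if $L/\beta\ge(n+p)/(n-p)$, and for every $L>\beta$ if $\alpha=1/L$. Then for all $M,\epsilon>0$ there is $f\in\mathcal F_M$ such that*
$$K_{exit}\ge\frac{\log(M\epsilon/\beta)}{-\log(1-\alpha\beta)}-C\tag{5}$$
*whenever $\|x_0-\epsilon e_1\|\le c\epsilon$. Hence $E_\alpha(M,\epsilon)\ge c\log(M\epsilon/\beta)-C$.*

*(c) If $\alpha<1/L$, then $E_\alpha(M,\epsilon)\le C\log(2+M\epsilon/\beta)$.*

*Consequently, $E_\alpha$ is bounded for some $\alpha\in(0,1/L]$ if and only if $L/\beta<(n+p)/(n-p)$.*

Theorems 1 and 2 are proved in Appendix C.

### 3.5 Size and robustness of the delayed set

The delayed set in Theorem 2(b) includes a cap of the boundary sphere whose angle is independent of $M$ and $\epsilon$. That cap may be small. In high dimension it can be replaced by almost the entire sphere.

**Theorem 3.** *Fix $p$, $L>\beta$ and $\alpha\le1/L$. There are $c,C>0$, depending only on $p,\beta,L,\alpha$, with the following property. For every $n\ge p(L+\beta)/(L-\beta)$ and all $M,\epsilon>0$, there is $f\in\mathcal F_M$ for which (5) holds with probability at least $1-Ce^{-cn}$ when $x_0$ is uniform on the sphere $\|x_0\|=\epsilon$.*

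The functions used so far depend on $\alpha$, because they are modified at the points that the iteration visits. The last theorem reaches the same threshold without this dependence.

**Theorem 4.** *If $L/\beta>(n+p)/(n-p)$, there are a function $f\in\mathcal F$, a nonempty open cone $\mathcal C$ and $\alpha_0\in(0,1/(2L))$ with the following property. For every $\alpha\le\alpha_0$ and every $x_0\in\mathcal C$,*
$$(1-2\alpha\beta)\|x_k\|\le\|x_{k+1}\|\le(1-\alpha\beta)\|x_k\|\tag{6}$$
*for all $k$ before the first iterate of norm less than $4$. Thus, for every $\epsilon\ge\|x_0\|$,*
$$K_{exit}\ge\frac{\log(\|x_0\|/4)}{-\log(1-2\alpha\beta)}.$$

Theorems 3 and 4 are proved in Appendices D and E.

**Remark 1.** In Theorem 4 the trajectories approach the saddle geometrically from arbitrarily far away, as they would approach the minimizer of a strongly convex function. Yet the Hessian has $p$ eigenvalues below $-\beta$ at every point that they visit.

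### 3.6 Comparison with the small-radius bounds

Our lower bounds take effect when $M\epsilon/\beta$ is large, so they do not contradict [1, 2]. They limit how far those results can be extended, even under the much stronger Assumption A2.

At large radii the unstable projection no longer certifies a bounded exit time (Proposition 2). At the step size $1/L$, averaging over initial points does not restore a bound that is free of $M$ (Theorem 2(b)). Reducing the step size restores one exactly when $L/\beta<(n+p)/(n-p)$.

## 4. Conclusion

For uniformly nondegenerate saddles, the volume estimate of Section 3.1 gives the true worst-case exit rate of small-step gradient descent. Dimension and conditioning interact through the single quantity $\gamma$. When $\gamma\le0$, any bound on the mean exit time needs information about how fast the Hessian varies.

Three questions remain open. At a fixed step size, the two sides of (3) do not coincide when $\gamma>0$. We have no upper bound on $E_\alpha$ at $\alpha=1/L$. Finally, our examples delay boundary points as well as interior points, but our upper bounds are proved only for initial points uniform in the ball.

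## Appendices

### A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Fix a smooth cutoff $\chi$ that is supported in the interior of $\mathcal B_1$ and equals $1$ on $\mathcal B_{1/2}$. By scaling, the Hessian of $\frac12\chi(x/r)x^TEx$ has norm at most $C_0\|E\|$, with $C_0$ independent of $r>0$ and of the symmetric matrix $E$.

Join $A$ to $B$ by a path in $\mathcal U$, and choose $d>0$ so that the $d$-neighborhood of the path lies in $\mathcal U$. Pick $A=H_0,H_1,\dots,H_N=B$ on the path, with $N\ge1$ and $C_0\|H_{i+1}-H_i\|<d$. Set
$$g(x)=\frac12\sum_{i=0}^{N-1}\chi(2^ix)\,x^T(H_{i+1}-H_i)x.$$
On the annulus $2^{-i-1}\le\|x\|\le2^{-i}$, the earlier cutoffs equal $1$ and the later ones vanish. Hence $\|A+\nabla^2g-H_i\|<d$ there. On $\mathcal B_\theta$ with $\theta=2^{-N}$, the sum telescopes. ∎

*Proof of Lemma 2.* Let $F_\sigma(x)=\mathbb E\,F(x+\sigma Z)$, where $Z$ is a standard Gaussian vector. This function is real analytic because $F$ has at most quadratic growth. Its Hessian is $M$-Lipschitz, and
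$$\|\nabla F_\sigma-\nabla F\|\le L\sigma\sqrt n,\qquad\|\nabla^2F_\sigma-\nabla^2F\|\le M\sigma\sqrt n.$$
For small $\sigma$, the function $f(x)=F_\sigma(x)-x^T\nabla F_\sigma(0)$ has the required properties. The claim about iterates follows by induction, since the gradient descent map is $2$-Lipschitz. ∎

### B. Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Put $h_k=f(x_k)-f(0)$, so that $|h_k|\le L\epsilon^2/2$ for $k\le K$. Note that $0<\mu<1$. The descent lemma and Proposition 1 give
$$h_k-h_{k+1}\ge\tfrac\alpha2(2-\alpha L)\|\nabla f(x_k)\|^2\ge\mu|h_k|.\tag{7}$$
If $h_k>0$, all earlier values are positive, and so $h_k\le(1-\mu)^kh_0\le(1+\mu)^{-k}h_0$. If $h_k<0$, then $h_K\le(1+\mu)^{K-k}h_k$. In every case,
$$-\tfrac12L\epsilon^2(1+\mu)^{-(K-k)}\le h_k\le\tfrac12L\epsilon^2(1+\mu)^{-k}.$$
For $j\le k\le K-w-j$, it follows that $h_k-h_{k+w}\le L\epsilon^2(1+\mu)^{-j}$.

On the other hand, $\|\nabla f(x_{k+i})\|\ge\beta\|x_{k+i}\|\ge\beta(1-\alpha L)^i\|x_k\|$. Summing the first inequality of (7) over $w$ steps gives
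$$h_k-h_{k+w}\ge\frac{\beta^2\|x_k\|^2}{2L}\big(1-(1-\alpha L)^{2w}\big)\ge\frac{\beta^2\|x_k\|^2}{4L}.$$
The two estimates together prove the lemma. ∎

*Proof of Lemma 4.* By rescaling, take $\epsilon=1$.

**The function.** Let $A=\operatorname{diag}(aI_{n-p},-aI_p)$ and $B_0=\operatorname{diag}(\ell I_{n-p},-aI_p)$. Let $B_j$ be obtained by shifting the diagonal of $B_0$ cyclically by $j$ places. Any $n$ consecutive matrices $I-\alpha B_j$ have the product
$$(1-\alpha\ell)^{n-p}(1+\alpha a)^p\,I.\tag{8}$$
Apply Lemma 1 to the $n$ pairs $(A,B_j)$. This gives functions $g_j$, periodic in $j$, with a common $\theta$. Fix $b>0$ with
$$b\le\alpha a/4,\qquad3Lb<\min\{a-\beta,\ L-a\}.\tag{9}$$
The second condition is needed only in Appendix D. Define
$$F_J(x)=\tfrac12x^TAx+\sum_{j=0}^{J-1}(b\rho^j)^2g_j\Big(\frac{x-\rho^je_1}{b\rho^j}\Big).\tag{10}$$
The $j$th summand is supported in the ball of radius $b\rho^j$ about $\rho^je_1$. These balls are disjoint, because
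$$\rho(1+b)\le(1-4b)(1+b)<1-b.\tag{11}$$
Hence $\nabla^2F_J$ takes values in a compact subset of $\mathcal U$. It is Lipschitz with constant at most $C_*\rho^{-J}$, where $C_*$ does not depend on $J$.

**The approach.** Write $x_j=\rho^j(e_1+y_j)$. If $j<J$ and $\|y_j\|\le\theta b$, then $\nabla F_J(x_j)=\rho^j(ae_1+B_jy_j)$, and therefore
$$y_{j+1}=\rho^{-1}(I-\alpha B_j)y_j.$$
Each of these matrices has norm $\Lambda=(1+\alpha a)/\rho$. By (8), each block of $n$ consecutive ones has norm at most $\omega$. Put $R=\theta b\Lambda^{-n}$. If $\|y_0\|\le R\omega^{-J/n}$, induction gives
$$\|y_j\|\le\Lambda^n\omega^{J/n}\|y_0\|\le\theta b\qquad(0\le j\le J).$$
In particular, $\|x_j\|\le\rho^j(1+b)$ for $j\le J$.

**The departure.** By (11), the first coordinate of $x_J$ lies in $(0,\rho^{J-1}(1-b))$. On the slab defined by this condition, $F_J$ equals $\frac12x^TAx$. The slab is invariant, because a step there multiplies the first coordinate by $\rho$. Since $(1+\alpha a)\rho<1$,
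$$\|x_{J+i}\|\le(1+\alpha a)^i\rho^J(1+b)\le\rho(1+b)\qquad(0\le i\le J-1).$$

We have shown that $\|x_k\|\le1-b$ for $1\le k\le2J-1$. Lemma 2, with $\xi$ small, now gives an analytic function for which $K_{exit}\ge2J$. ∎

### C. Proofs of Theorems 1 and 2

For $\alpha<1/L$, the map $T(x)=x-\alpha\nabla f(x)$ is injective. Its Jacobian determinant is at least $D=(1-\alpha L)^{n-p}(1+\alpha\beta)^p$. Hence, for every Borel set $S$,
$$\operatorname{vol}(T^{-j}S)\le D^{-j}\operatorname{vol}(S).\tag{12}$$

*Proof of Theorem 1.* Apply Lemma 3 with $k=j$ and $K=2j+w$, and then use (12). This gives
$$P_\alpha(2j+w)\le(2L/\beta)^n\big[(1+\mu)^{-n/2}D^{-1}\big]^j.$$
For $\alpha L\le1/2$ we have
$$\log(1+\mu)\ge2\alpha\beta-3\alpha^2L^2,$$
$$\log(1-\alpha L)\ge-\alpha L-\alpha^2L^2,\qquad\log(1+\alpha\beta)\ge\alpha\beta-\alpha^2L^2.$$
The logarithm of the bracket is therefore at most $-2\alpha\gamma+\frac52n\alpha^2L^2$. This proves (2). Together with $P_\alpha\le1$, it also proves the first inequality in (3).

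For the last inequality in (3), apply Lemma 4. Its set of initial points contains a ball of half the radius that lies inside $\mathcal B_\epsilon$. Thus
$$P_\alpha(2J-1)\ge(R/2)^n\omega^{-J},$$
and $r^+(\alpha)\le(\log\omega)/(2\alpha)$ because $P_\alpha$ is nonincreasing. Next,
$$1-\alpha\ell\le\rho^{\ell/a},\qquad1+\alpha a<\rho^{-1},\tag{13}$$
where the first inequality is Bernoulli's. Since $-\log\rho\le\alpha a/(1-\alpha a)$, we obtain
$$\log\omega\le\big[(n+p)-(n-p)\ell/a\big]_+\,\frac{\alpha a}{1-\alpha a}.$$
Letting $a\downarrow\beta$ and $\ell\uparrow L$ completes the proof. ∎

*Proof of Theorem 2.* (a) Here $0<\gamma<nL$, so $\alpha<1/(2L)$. The bound (2) is summable in $j$.

(b) If $\alpha=1/L$, the left side of (4) is zero. If $\alpha<1/L$ and $(n-p)L\ge(n+p)\beta$, then (4) follows from (13), which remains valid for $a=\beta$ and $\ell=L$.

Now assume (4). Choose $a$ close to $\beta$ and $\ell$ close to $L$, so that $\omega=1$ and $\rho\ge(1-\alpha\beta)^2$. Let $J$ be the largest integer with $C_*\rho^{-J}\le M\epsilon$. If $J\ge1$, Lemma 4 gives a function in $\mathcal F_M$ with
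$$K_{exit}\ge2J\ge\frac{\log(M\epsilon/C_*)}{-\log(1-\alpha\beta)}-2$$
whenever $\|x_0-\epsilon e_1\|\le R\epsilon$. This event has probability at least $(R/2)^n$. If $J<1$, then $M\epsilon<C_*/\rho$, and (5) holds for any quadratic in $\mathcal F$ once $C$ is large enough.

(c) Let $r=\min\{\epsilon,\beta/(4M)\}$, and let $S_i$ be the set of points $x$ with $x,Tx,\dots,T^ix\in\mathcal B_r$. We bound its volume by the coupling argument of [3].

The difference $d_k$ of two trajectories in $\mathcal B_r$ satisfies
$$\|d_{k+1}-(I-\alpha\nabla^2f(0))d_k\|\le\tfrac14\alpha\beta\|d_k\|.$$
Split $d_k=d_k^s+d_k^u$ along the stable and unstable subspaces of $\nabla^2f(0)$. If $\|d_k^s\|\le\|d_k^u\|$, then
$$\|d_{k+1}^u\|\ge(1+\alpha\beta/2)\|d_k^u\|,\qquad\|d_{k+1}^s\|\le\|d_k^u\|,$$
so the condition persists. Every slice of $S_i$ parallel to the unstable subspace therefore has diameter at most $2r(1+\alpha\beta/2)^{-i}$. By Fubini's theorem, $\operatorname{vol}(S_i)\le(2r)^n(1+\alpha\beta/2)^{-pi}$.

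Let $j\ge0$ be the least integer with $(2L/\beta)(1+\mu)^{-j/2}\epsilon\le r$. Then $j\le C\log(2+M\epsilon/\beta)$. By Lemma 3, the event $K_{exit}>2j+w+i$ implies $x_j\in S_i$. Hence (12) gives
$$\mathbb P(K_{exit}>2j+w+i)\le\min\big\{1,\ CD^{-j}(1+\alpha\beta/2)^{-pi}\big\}.$$
Summing over $i\ge0$ yields $\mathbb E\,K_{exit}\le C(1+j)$. ∎

### D. Proof of Theorem 3

Let $n_0=\lceil p(L+\beta)/(L-\beta)\rceil$. Then $n_0>p$ and $(n_0+p)/(n_0-p)\le L/\beta$, so (4) holds in dimension $n_0$. Take $\epsilon=1$, and let $F_J(s,z)$ be the function (10) on $\mathbb R\times\mathbb R^{n_0-1}$, with $a$ and $\ell$ chosen as in the proof of Theorem 2(b). For $n\ge n_0$, define
$$\widetilde F_J(u,z)=F_J(\|u\|,z),\qquad u\in\mathbb R^{n-n_0+1}.$$
This function is quadratic near $u=0$, and so it is smooth.

Write $s=\|u\|$. The eigenvalues of $\nabla^2\widetilde F_J$ are those of $\nabla^2F_J$, together with $\partial_sF_J/s$ repeated $n-n_0$ times. Each $g_j$ is supported in $\mathcal B_1$ and has $\|\nabla^2g_j\|\le2L$, so $\|\nabla g_j\|\le2L$. On the support of the $j$th summand of (10) we have $s\ge\frac34\rho^j$. Therefore $|\partial_sF_J/s-a|\le3Lb$. By (9), $\nabla^2\widetilde F_J$ takes values in a compact subset of $\mathcal U$.

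For $1\le i\le3$, the $i$th derivative of $u\mapsto\|u\|$ has norm at most an absolute constant times $s^{1-i}$. By the chain rule, $\nabla^2\widetilde F_J$ is $C\rho^{-J}$-Lipschitz with $C$ independent of $n$.

A gradient step for $\widetilde F_J$ multiplies $u$ by $1-\alpha\,\partial_sF_J/s>0$. Hence $(\|u_k\|,z_k)$ is a gradient descent trajectory of $F_J$. On the unit sphere,
$$\|(\|u_0\|,z_0)-e_1\|\le2\|z_0\|.$$
If $\|z_0\|\le R/2$, the proof of Lemma 4 therefore gives $\|x_k\|\le1-b$ for $1\le k\le2J-1$. Apply Lemma 2, rescale, and choose $J$ as in Theorem 2(b). This proves (5) for these initial points.

Finally, a given coordinate of a uniform point on the unit sphere exceeds $t\in(0,1)$ with probability at most $e^{-nt^2/2}$ [16, Lemma 2.2]. A union bound gives
$$\mathbb P(\|z_0\|>R/2)\le2n_0\,e^{-nR^2/(8n_0)}.\qquad∎$$

### E. Proof of Theorem 4

We first build a periodic pattern along a line, on which the transverse curvature exceeds the longitudinal curvature on average. We then repeat the pattern at all large scales along a ray.

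#### E.1 A family of admissible Hessians

Choose $\beta<a<\ell<L$ with $a<2\beta$ and $(n-p)\ell>(n+p)a$. Put $m=n-1$ and $c_*=\sqrt{2a(\ell-a)}$. For $\sigma\in[-1,1]$, and for $Q\in SO(m)$ with first column $q$, define
$$N(\sigma)=\operatorname{diag}\big(-a+(\ell-a)\sigma^2,\ -aI_{p-1},\ \ell I_{n-p-1}\big),$$
$$H(\sigma,Q)=\begin{pmatrix}a&c_*\sigma q^T\\c_*\sigma q&QN(\sigma)Q^T\end{pmatrix}.$$
The matrix $H(\sigma,Q)$ is orthogonally similar to $H(\sigma,I)$. The leading $2\times2$ block of $H(\sigma,I)+aI$ has determinant zero and trace $2a+(\ell-a)\sigma^2$. The eigenvalues of $H(\sigma,Q)$ are therefore $-a$ with multiplicity $p$, $\ell$ with multiplicity $n-p-1$, and $a+(\ell-a)\sigma^2$.

These matrices form a compact set $\mathcal K\subset\mathcal U$. Fix $d>0$ so that the closed $2d$-neighborhood $\mathcal K'$ of $\mathcal K$ lies in $\mathcal U$. In this appendix, $A=H(0,I)$. The hypothesis on $L/\beta$ enters only through
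$$\operatorname{tr}N(1)=(n-p)\ell-(p+1)a>ma.\tag{14}$$

#### E.2 The periodic pattern

**Lemma 5.** *There are smooth functions $g_1,\dots,g_J$ of $(\phi,\zeta)\in\mathbb R\times\mathbb R^m$, $2\pi$-periodic in $\phi$ and zero for $\|\zeta\|\ge1$, with the following properties.*

*(i) For every $j$ and every $\tau\in[0,1]$, $A+\nabla^2(g_1+\dots+g_{j-1}+\tau g_j)\in\mathcal K'$ everywhere.*

*(ii) With $G=\sum_jg_j$, the function*
$$W(\zeta)=\tfrac12\zeta^T(N(0)-aI)\zeta+\langle G(\cdot,\zeta)\rangle$$
*satisfies $\nabla W(0)=0$ and $\nabla^2W(0)\succ0$.*

*Proof.* Say that a partial sum $G$ *realizes* the pair of functions $(\sigma,Q)$ if
$$A+\nabla^2G(\phi,0)=H(\sigma(\phi),Q(\phi))\quad\text{for all }\phi.$$
The empty sum realizes $(0,I)$.

**The basic step.** Fix a smooth cutoff $\chi$ that is supported in the unit ball of $\mathbb R^m$ and equals $1$ near $0$. Take $\nu\ge1$, a smooth periodic vector function $\psi$ and a smooth periodic symmetric matrix function $E$. Put
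$$g(\phi,\zeta)=\chi(\nu\zeta)\big[\zeta^T\psi(\phi)+\tfrac12\zeta^TE(\phi)\zeta\big],\qquad\text{so that}\qquad\nabla^2g(\phi,0)=\begin{pmatrix}0&\psi'^T\\\psi'&E\end{pmatrix}.$$
Suppose that
$$\|\psi^{(i)}\|\le\kappa\nu^{i-1},\qquad\|E^{(i)}\|\le\kappa\nu^i\qquad(i=0,1,2).\tag{15}$$
Rescaling both variables by $\nu$ shows that $\|\nabla^2g\|\le C_0\kappa$, where $C_0$ depends only on $\chi$. Fix $\kappa=d/C_0$.

If the current partial sum $G$ realizes some pair, then for large $\nu$ the matrix $A+\nabla^2G$ is within $d$ of $\mathcal K$ on the tube $\|\zeta\|\le1/\nu$. Outside this tube $g$ vanishes. Appending $g$ therefore preserves (i), provided that (15) holds and $\nu$ is large. Each partial sum below realizes a pair exactly, so errors do not accumulate.

**Rotation.** Let $Q_1,\dots,Q_m$ be the cyclic permutation matrices, with the sign of one column changed where necessary to make the determinant $1$. By (14),
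$$\frac1m\sum_{i=1}^mQ_iN(1)Q_i^T=\frac{\operatorname{tr}N(1)}m\,I\succ aI.$$
Write $Q_i=e^{X_i}$ with $X_i$ skew-symmetric. Choose a smooth, $\pi$-periodic, skew-symmetric $X(\phi)$ that equals each $X_i$ on a fraction of the period sufficiently close to $1/m$. Then $Q(\phi)=e^{X(\phi)}$ satisfies
$$\langle QN(1)Q^T\rangle\succ aI.\tag{16}$$
For $m=1$, this simply means $Q=1$.

Take a fine partition $0=\tau_0<\dots<\tau_l=1$. Apply the basic step successively with $\psi=0$ and
$$E=e^{\tau_{i+1}X}N(0)e^{-\tau_{i+1}X}-e^{\tau_iX}N(0)e^{-\tau_iX}.$$
The bound $\|E\|\le\kappa$ holds because the partition is fine. The other bounds in (15) hold for large $\nu$. The resulting sum realizes $(0,Q)$.

**Corrugation.** Suppose that the current sum realizes $(\sigma,Q)$, where $\sigma$ is smooth, $|\sigma|\le1$ and $\sigma(\phi+\pi)=-\sigma(\phi)$. For $0<\delta\le1/2$ and an odd integer $\nu$, put
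$$\tilde\sigma=\sigma+\delta(1-\sigma^2)\sin\nu\phi.$$
This function has the same three properties. Let $q(\phi)$ be the first column of $Q(\phi)$, and let $v=c_*\delta(1-\sigma^2)q$, which is $\pi$-periodic. Set
$$\psi(\phi)=-\frac12\int_\phi^{\phi+\pi}v(t)\sin\nu t\,dt,\qquad E=(\ell-a)(\tilde\sigma^2-\sigma^2)\,qq^T.$$
Then $\psi'=c_*(\tilde\sigma-\sigma)q$, so the basic step produces a sum that realizes $(\tilde\sigma,Q)$. Also $\psi(\phi+\pi)=-\psi(\phi)$, so $\langle\psi\rangle=0$.

We check (15). Two integrations by parts give $\psi=-\nu^{-1}v\cos\nu\phi+O(\nu^{-2})$. In the derivatives of $\psi'$ and $E$, a derivative that falls on $\sigma$ or $q$ yields a term of lower order in $\nu$. For all sufficiently large $\nu$, (15) therefore holds with $C_1\delta$ in place of $\kappa$, where $C_1$ depends only on $a$ and $\ell$. We may thus use the same amplitude $\delta=\min\{1/2,\kappa/C_1\}$ at every corrugation.

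Let $u=\langle1-\sigma^2\rangle$, which is positive because $\sigma$ has a zero. As $\nu\to\infty$,
$$\langle\tilde\sigma^2\rangle\to\langle\sigma^2\rangle+\tfrac12\delta^2\langle(1-\sigma^2)^2\rangle.$$
By Jensen's inequality, a large $\nu$ gives $\langle1-\tilde\sigma^2\rangle\le u-\delta^2u^2/4$. Finitely many corrugations therefore make $u$ as small as we wish.

For the final sum,
$$\nabla^2W(0)=\langle QN(\sigma)Q^T\rangle-aI\succeq\langle QN(1)Q^T\rangle-aI-(\ell-a)uI.$$
By (16), this is positive definite when $u$ is small. The gradient $\nabla W(0)$ is the sum of the means $\langle\psi\rangle$, and hence is zero. ∎

#### E.3 The function

Choose smooth functions $\chi_j:\mathbb R\to[0,1]$ that vanish on $(-\infty,(j-1)/J]$ and equal $1$ on $[j/J,\infty)$. Write $x=(s,z)\in\mathbb R\times\mathbb R^m$. For a small $\eta\in(0,1)$ and for $s>0$, set
$$\phi=\frac{\log s}{\eta},\qquad\zeta=\frac z{\eta s},\qquad F(x)=\tfrac12x^TAx+(\eta s)^2\sum_j\chi_j(\log s)\,g_j(\phi,\zeta).$$
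The sum vanishes for $0<s\le1$. We extend $F$ by the quadratic for $s\le0$.

On functions of $(\phi,\zeta)$, the operator $\eta s\,\partial_s$ acts as $\partial_\phi-\eta\,\zeta^T\nabla_\zeta$, and $\eta s\,\nabla_z$ acts as $\nabla_\zeta$. A derivative that falls on a power of $\eta s$ or on $\chi_j(\log s)$ gains a factor $\eta$ relative to these. Hence
$$\nabla^2F=A+\sum_j\chi_j(\log s)\,\nabla^2g_j(\phi,\zeta)+O(\eta)$$
uniformly for $s>0$. By Lemma 5(i), $\nabla^2F$ takes values in a compact subset of $\mathcal U$ when $\eta$ is small. The third derivatives are $O(1/(\eta s))$ and vanish for $s\le1$, so $\nabla^2F$ is Lipschitz.

For $s\ge3$ all the cutoffs equal $1$. There, for $\|\zeta\|\le1$,
$$\partial_sF=s(a+O(\eta)),\qquad\nabla_zF=\eta s\big(N(0)\zeta+\nabla_\zeta G\big).\tag{17}$$

#### E.4 A trapping region

Let a dot denote differentiation along $-\nabla F$. By (17),
$$\dot\phi=-\frac a\eta+O(1),\qquad\dot\zeta=-(N(0)-aI)\zeta-\nabla_\zeta G+O(\eta).$$
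The function $\zeta^T\nabla_\zeta(G-\langle G\rangle)$ has mean zero in $\phi$, so it has a smooth periodic primitive $S(\phi,\zeta)$ in $\phi$. Put
$$V=\tfrac12\|\zeta\|^2-\frac\eta aS.$$
The oscillating terms in $\dot V$ cancel, which leaves
$$\dot V=-\zeta^T\nabla W(\zeta)+O(\eta).$$

By Lemma 5(ii), there are $r\in(0,1/4]$ and $\lambda>0$ such that $\zeta^T\nabla W\ge2\lambda$ for $r\le\|\zeta\|\le4r$. Let $\varkappa=\min\{a-\beta,\,2\beta-a\}$. Fix $\eta$ so small that the conclusions of Section E.3 hold, together with the following:

- $|V-\frac12\|\zeta\|^2|\le r^2/2$ for $\|\zeta\|\le4r$;
- $\dot V\le-\lambda$ for $s\ge3$ and $r\le\|\zeta\|\le4r$;
- $\|\nabla F(x)-ax\|\le\frac12\varkappa\|x\|$ for $s\ge3$ and $\|\zeta\|\le4r$, which is possible by (17).

Define
$$\mathcal T=\{s>0,\ \|\zeta\|\le3r,\ V\le2r^2\},\qquad\mathcal C=\{s>0,\ \|z\|<r\eta s\}.$$
The set $\mathcal T$ contains every point with $s>0$ and $\|\zeta\|\le3r/2$, so $\mathcal C\subset\mathcal T$. Every point of $\mathcal T$ has $\|\zeta\|\le\sqrt5\,r$ and $\|x\|\le5s/4$.

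Let $f$ be given by Lemma 2, with $\xi\le\varkappa/2$ to be chosen. Take $x\in\mathcal T$ with $\|x\|\ge4$, so that $s\ge3$, and let $x^+=x-\alpha\nabla f(x)$. The step has length $O(\alpha s)$. With $\eta$ now fixed, the $i$th derivatives of $\zeta$ and $V$ with respect to $x$ are $O(s^{-i})$ on $\{\|\zeta\|\le4r\}$. For small $\alpha$, Taylor's theorem therefore gives
$$\|\zeta(x^+)-\zeta(x)\|\le C\alpha,\qquad V(x^+)\le V(x)+\alpha\big(\dot V(x)+C\xi+C\alpha\big),$$
with $C$ independent of $x$, $\xi$ and $\alpha$.

Choose $\xi$ and $\alpha_0<1/(2L)$ so small that these estimates apply, $C\alpha_0\le r/2$ and $C(\xi+\alpha_0)\le\lambda$. Let $\alpha\le\alpha_0$. If $\|\zeta(x)\|\le r$, then $\|\zeta(x^+)\|\le3r/2$. Otherwise $V(x^+)\le V(x)$ and $\|\zeta(x^+)\|\le3r$. In both cases $x^+\in\mathcal T$.

Moreover $\|\nabla f(x)-ax\|\le\varkappa\|x\|$, which gives (6) for this step. By induction, (6) holds before the first index $k_1$ with $\|x_{k_1}\|<4$. The norms decrease up to that index, so $K_{exit}>k_1$. Since $(1-2\alpha\beta)^{k_1}\|x_0\|<4$, the stated bound follows. ∎
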